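# A short proof of safety for linear model predictive safety certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive safety certification (MPSC), due to Wabersich and Zeilinger, keeps a linear system with bounded additive disturbances within its constraints, whatever inputs a learning algorithm proposes. It needs a robust invariant set for the tracking error, a safe terminal set, and an initial state that is feasible or lies in the terminal set. We give a short proof of this guarantee under the original assumptions. The closed loop is cut into segments on which a single controller acts, and each segment is shown to start where its controller is safe. No induction over replanning times and no composite backup policy is needed. The proof also allows learning inputs that pass a one-step test to bypass the scheme, provided that the scheme is restarted afterwards. An example shows that the restart cannot be omitted in general.

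## I. Introduction

A learning algorithm generally cannot promise that its inputs respect the constraints of a plant. The MPSC scheme of Wabersich and Zeilinger [1] adds this guarantee by searching, at each time step, for a robust plan that ends in a known safe set. If the search fails, the scheme follows its most recent plan. If that plan runs out, it passes control to the law associated with the safe set.

The terminal set need not be invariant, so the search may fail and succeed again any number of times. A safety proof has to cover all such histories.

*Contributions:* We reprove the main result of [1], Theorem III.5, with no additional assumption on the system or the sets. The observation is that the scheme only ever runs two controllers, and that it starts one exactly when its counter takes the value $0$ or $N$, the planning horizon. It suffices to check the state at these instants. Section II gives the setting and Section III the proof.

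The proof covers the algorithm acting at every time step, which is the closed loop analyzed in [1]. It also covers the switching law in the definition of a safe set, where we start the algorithm afresh whenever it takes over from the learning input. Two supplements, neither needed for the proof, concern this convention. Section IV shows that the same safe set has a backup law without memory. Section V shows that resuming an old plan can violate the constraints.

*Related work:* The proof in [1] treats four cases: an infeasible initial state, feasibility at all times, the first $N-1$ steps after a last feasible time, and the steps after those. Along the way it joins the plan and the terminal law into an infinite-horizon backup law. The adaptive extension [2, Theorem 1] goes through the same cases more briefly, with tube containment imposed as a constraint and without discussing the return of feasibility.

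The closest argument we know that treats repeated replanning explicitly is that of Koller et al. [3, Theorem 2], for Gaussian process models and an invariant terminal set. It has three stages:

1. The predicted tubes contain the state.
2. A plan followed by the terminal law is therefore safe forever.
3. By induction over time, the stored policy always has this property.

Model predictive shielding likewise uses an induction over time, on a set of recoverable states [4, Theorem III.1], and its robust version re-initializes a backup controller with memory [5].

We keep the first stage, which here is the standard tube calculation of [6], also used in [1]. The other two are replaced by a check of where the terminal law is started. Checking entry conditions is a classical idea, familiar from Floyd's assertion method [7] and from sequential composition of controllers [8]. The contribution is thus a simpler organization of known elementary ingredients.

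*Notation:* For sets $\mathcal A,\mathcal B$ we write $\mathcal A\oplus\mathcal B=\{a+b \mid a\in\mathcal A,\ b\in\mathcal B\}$ and $\mathcal A\ominus\mathcal B=\{a\mid a\oplus\mathcal B\subseteq\mathcal A\}$, omitting braces around single points.

## II. Problem description

The plant is

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\mathcal W, \tag{1}$$

with measured state, a compact disturbance set $\mathcal W$, and polytopic constraints $x(k)\in\mathbb X\subseteq\mathbb R^n$ and $u(k)\in\mathbb U\subseteq\mathbb R^m$. A learning algorithm proposes arbitrary inputs $u_{\mathcal L}(k)\in\mathbb R^m$. A proposal *passes the test* for a set $\mathcal S$ if

$$u_{\mathcal L}(k)\in\mathbb U\quad\text{and}\quad \big(Ax(k)+Bu_{\mathcal L}(k)\big)\oplus\mathcal W\subseteq\mathcal S. \tag{2}$$

**Definition II.1** ([1]). Given $\mathcal S\subseteq\mathbb X$ and a backup law $u_{\mathcal B}(x,u_{\mathcal L},k)\in\mathbb U$, the *safety control law* $u_{\mathcal S}$ applies $u_{\mathcal L}(k)$ when (2) holds and $u_{\mathcal B}$ otherwise. We call $\mathcal S$ a *safe set*, and $u_{\mathcal B}$ a *safe backup law*, if under $u_{\mathcal S}$, for all proposals and disturbances, $x(\bar k)\in\mathcal S$ implies $x(k)\in\mathbb X$ for all $k\ge\bar k$.

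The state may leave $\mathcal S$ as long as it stays in $\mathbb X$.

The backup law of [1] is an algorithm with memory, so we must say how it is called. An *activation* is a maximal interval of consecutive steps in which the algorithm supplies the input. Each activation runs the algorithm from its initialization, and the inputs it supplies must lie in $\mathbb U$. An algorithm that acts at every step has a single activation.

## III. Model predictive safety certification

The scheme combines a tube controller, which is safe when started near its plan, with a terminal law, which is safe when started in the terminal set. We recall both and then show that neither is ever started anywhere else.

### A. The certification scheme

A *plan* consists of nominal states $z_0,\dots,z_N$ and inputs $v_0,\dots,v_{N-1}$ with $z_{j+1}=Az_j+Bv_j$, where $N\geq1$. The *tube controller* for a plan, started at time $t$, is

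$$u(t+j)=v_j+K_\Omega e_j,\qquad e_j:=x(t+j)-z_j. \tag{3}$$

Subtracting the nominal dynamics from (1) gives, for each step in which (3) is applied,

$$e_{j+1}=(A+BK_\Omega)e_j+w(t+j). \tag{4}$$

The hypotheses are those of [1].

**Assumption III.1.** The matrix $A+BK_\Omega$ is stable, and $\Omega$ is a robust positively invariant set for (4). That is, every solution of (4) that starts in $\Omega$ remains in $\Omega$, for all disturbances in $\mathcal W$.

**Assumption III.2.** The terminal set $\mathcal S_f$ is a safe set with safety control law $u_{\mathcal S_f}$, and $\Omega\subseteq\mathcal S_f\subseteq\mathbb X$.

For a state $x$ and a proposal $u_{\mathcal L}$, the MPSC problem is

$$
\begin{aligned}
\min_{z,v,\tilde u}\quad &\|u_{\mathcal L}-\tilde u\| &&\text{(5a)}\\
\text{s.t.}\quad &z_{j+1}=Az_j+Bv_j,\quad 0\le j<N, &&\text{(5b)}\\
&z_j\in\mathbb X\ominus\Omega,\quad v_j\in\mathbb U\ominus K_\Omega\Omega,\quad 0\le j<N, &&\text{(5c)}\\
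&z_N\in\mathcal S_f\ominus\Omega, &&\text{(5d)}\\
&x-z_0\in\Omega, &&\text{(5e)}\\
&\tilde u=v_0+K_\Omega(x-z_0). &&\text{(5f)}
\end{aligned}
$$

Let $\mathcal X_N$ be the set of states at which (5) is feasible, and put

$$\mathcal S:=\mathcal X_N\cup\mathcal S_f .$$

By (5c) and (5e) we have $\mathcal X_N\subseteq\mathbb X$, and hence $\mathcal S\subseteq\mathbb X$.

> **Algorithm 1** (MPSC [1]). Initialize $j:=N-1$. At each time $k$:
>
> 1. If (5) is feasible at $x(k)$, store a solution and set $j:=0$. Otherwise set $j:=j+1$.
> 2. If $j<N$, apply $u(k)=v_j+K_\Omega(x(k)-z_j)$ using the stored plan. Otherwise apply $u(k)=u_{\mathcal S_f}(k)$.

In [1] the counter is called $k_{\mathrm{inf}}$, and the feasible case is a separate branch that applies $\tilde u$. By (5f), that branch is step 2 with $j=0$, so the algorithm is the same.

### B. Safety of the closed loop

Label each step of Algorithm 1 with the value of $j$ used in it, and cut before every label $0$ or $N$. For $N=3$, an activation might read

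$$3\ \,4\ \big|\ 0\ \big|\ 0\ \,1\ \big|\ 0\ \,1\ \,2\ \big|\ 3\ \,4\ \,5\ \big|\ 0\ \cdots$$

Only two kinds of segment occur, and this gives the proof.

**Theorem III.3.** *Let Assumptions III.1 and III.2 hold and let $x(\bar k)\in\mathcal S$. Suppose that each input from time $\bar k$ on is either a proposal satisfying (2) or is supplied by Algorithm 1, initialized at the start of each activation. Then, for all proposals and disturbances,*

$$x(k)\in\mathbb X\quad\text{and}\quad u(k)\in\mathbb U\qquad\text{for all }k\ge\bar k .$$

*In particular, this holds when Algorithm 1 acts at every step, and Algorithm 1 is a safe backup law with safe set $\mathcal X_N\cup\mathcal S_f$ in the sense of Section II.*

*Proof.* Call step $k$ *safe* if $u(k)\in\mathbb U$ and $x(k+1)\in\mathbb X$. As $x(\bar k)\in\mathbb X$, it suffices to show that every step is safe. A proposal satisfying (2) gives a safe step ending in $\mathcal S$. Hence every activation begins in $\mathcal S$.

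The first label of an activation is $0$ or $N$, and each later label is $0$ or its predecessor plus one. The cuts therefore partition the activation into segments of the following two kinds.

*Labels $0,\dots,\ell-1$ with $\ell\le N$.* Here (3) is applied with a single plan, say from time $t$. We have $e_0\in\Omega$ by (5e), so $e_0,\dots,e_\ell\in\Omega$ by (4) and Assumption III.1. By (5c) and (5d),

$$
\begin{aligned}
u(t+j)&\in v_j\oplus K_\Omega\Omega\subseteq\mathbb U &&(0\le j<\ell),\\
x(t+j)&\in z_j\oplus\Omega\subseteq\mathbb X &&(0\le j\le\ell).
\end{aligned} \tag{6}
$$

All steps of the segment are thus safe.

*Labels $N,N+1,\dots$, finitely or infinitely many.* Here only $u_{\mathcal S_f}$ acts, so by Assumption III.2 all steps are safe if the segment starts in $\mathcal S_f$. If the segment opens the activation, it starts in $\mathcal S\setminus\mathcal X_N\subseteq\mathcal S_f$. Otherwise it follows a segment of the first kind with $\ell=N$, and starts in $z_N\oplus\Omega\subseteq\mathcal S_f$ by (6) and (5d). ∎

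**Remark III.4.** Replanning needs no induction because a segment of the first kind uses nothing about the past: its entry condition is the constraint (5e). A segment of the second kind depends at most on the segment just before it. The cases distinguished in [1] are particular label sequences. For example, permanent feasibility is $0\,|\,0\,|\,0\cdots$, and an infeasible start is a sequence beginning with $N$.

**Remark III.5.** The proof does not use optimality in (5), so any feasible point may be stored. Once the invariant set $\Omega$ is given, it also does not use stability of $A+BK_\Omega$, the inclusion $\Omega\subseteq\mathcal S_f$, or the shape of the constraint sets.

## IV. A backup law without memory

Definition II.1 writes the backup law as a function of $(x,u_{\mathcal L},k)$, whereas Algorithm 1, here as in [1], also uses a stored plan. The set $\mathcal S$ remains safe if memory is forbidden.

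**Corollary IV.1.** *Under Assumptions III.1 and III.2, there is a map $\mu:\mathbb R^n\to\mathbb U$ that is a safe backup law for $\mathcal S$.*

*Proof.* Let $\mathcal C$ be the set of all states visited when Algorithm 1 acts at every step from an initial state in $\mathcal S$, over all proposals and disturbances. By Theorem III.3, $\mathcal S\subseteq\mathcal C\subseteq\mathbb X$.

For each $x\in\mathcal C$, choose one such visit and let $\mu(x)\in\mathbb U$ be the input applied there. That run can be continued with any disturbance, so $(Ax+B\mu(x))\oplus\mathcal W\subseteq\mathcal C$. Outside $\mathcal C$, give $\mu$ any value in $\mathbb U$.

Proposals satisfying (2) lead into $\mathcal S\subseteq\mathcal C$. The safety control law with backup $\mu$ therefore keeps the state in $\mathcal C\subseteq\mathbb X$. ∎

This is an existence statement, with no claim about regularity or computability of $\mu$.

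## V. A numerical example

We show that Theorem III.3 can fail if Algorithm 1 keeps its memory after being bypassed. Take $n=m=N=2$ and

$$A=0,\quad B=I,\quad \mathcal W=\{0\},\quad \mathbb X=[-1,1]^2,\quad \mathbb U=[-2,2]^2,\quad K_\Omega=\tfrac23\begin{pmatrix}1&-1\\1&1\end{pmatrix}.$$

Since $\|K_\Omega\|_2=2\sqrt2/3<1$, Assumption III.1 holds with $\Omega$ the closed Euclidean unit disc. Assumption III.2 holds with $\mathcal S_f=\mathbb X$ and backup input $0$. As $\mathbb X\ominus\Omega=\{0\}$, the only plan satisfying (5b)–(5d) is $z=0$, $v=0$. Thus $\mathcal X_N=\Omega$ and $\mathcal S=\mathbb X$.

Start at $x(0)=0$, and let the first three proposals be $(2,2)$, $(1,1)$ and $(2,2)$.

- At $k=0$ the proposal fails (2). Algorithm 1 sets $j=0$ and applies $0$, so $x(1)=0$.
- At $k=1$ the proposal passes, so $x(2)=(1,1)\notin\mathcal X_N$. The counter remains $0$, whether the algorithm is paused or keeps running in the background.
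- At $k=2$ the proposal fails. Without a restart, $j=1$ and the old plan gives $x(3)=K_\Omega x(2)=(0,4/3)\notin\mathbb X$.

With a restart, the label at $k=2$ is $N$, and the terminal law gives $x(3)=0$. The example concerns only how the algorithm is combined with the switch in Definition II.1. It does not affect the closed loop analyzed in [1], where the algorithm is never bypassed.

## VI. Conclusion

Under the assumptions of [1], safety of linear MPSC follows from two entry conditions. The tube controller always starts with its error in $\Omega$, and the terminal law always starts in $\mathcal S_f$. Cutting the closed loop at the counter values $0$ and $N$ reduces every history of feasible and infeasible steps to these two checks. The same argument covers proposals that pass the one-step test and bypass the algorithm, provided that it is restarted when it regains control.
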